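\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cT}{{\cal T}}
\begin{document}

\title{How Often Does the Best Match to a Query Change across the Spectrum of Norms?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sistla's semantic distances compare a database sequence with the closest word of a query language, using one of the norms $F_1,F_2,\ldots,F_\infty$. We ask how often this closest word can change as the norm varies. For a sequence of length $n$, the usual halving argument gives the bound $n^{O(\log n)}$, even for a fixed query. We prove a polynomial bound for every fixed query, for both semantic distances and arbitrary real similarity values. For the first distance and an automaton with $m$ states the bound is $n^{O(\log m)}$. This exponent is optimal up to a constant factor when $m\geq(\log n)^2$ and the alphabet may grow with $m$. The upper bounds come from a general theorem on parametric dynamic programs, proved by means of Wronskians. The theorem also shows that a $(\min,+)$ formula with $n$ leaves, each a polynomial of degree less than $s$ in one variable, has $(ns)^{O(1)}$ pieces.
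\end{abstract}

\section{Introduction}

In the retrieval model of Sistla \cite{Si05}, a query denotes a language. A database sequence is compared with a word of this language position by position, and the errors are aggregated by a norm $F_k$. The distance to the query is attained by a closest word, which we call a {\it best match}. It tells the user in what way the sequence comes near to satisfying the query.

The index $k$ is left to the user, and the best match depends on it. For example, a word with errors $(0.6,0,0)$ is better than a word with errors $(0.3,0.3,0.3)$ under $F_1$, and worse under $F_\infty$. It is therefore natural to ask how many times the best match must change as $k$ runs through the whole spectrum.

For a sequence of length $n$ there can be exponentially many candidate words. The standard way to count optimal solutions is to cut the sequence in half and recurse \cite{Gu80}. At each of the $\log n$ levels, this multiplies the count by the number of times two solutions can trade places. Here two solutions are compared by a sum of up to $2n$ exponentials in $k$, so the result is $n^{O(\log n)}$ even for a fixed automaton.

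We show that these losses do not accumulate. For the first semantic distance and an automaton with $m$ states, $n^{O(\log m)}$ changes suffice (Theorem 6.1). For a fixed automaton, temporal formula or regular expression, polynomially many changes suffice under either semantic distance (Corollary 6.2). The bounds do not depend on the precision of the similarity values. An adaptation of a known construction shows that the exponent $\log m$ is of the right order when $m\geq(\log n)^2$, over an alphabet of size at most $m^2$ (Lemma 6.4).

The same proof applies to polynomial weights. For shortest paths through $n$ layers of width $m$, with weights of degree less than $s$, it improves the halving bound $(sm)^{O(\log n)}$ to $s^{O(1)}m^{O(\log n)}$. For $(\min,+)$ formulas it improves $s^{O(\log n)}$ to $(ns)^{O(1)}$ (Corollary 6.3).

The idea is as follows. As long as the lower levels of the recursion do not change, the top $r$ levels compute inside a space of functions whose dimension is bounded in terms of $r$ and $m$ alone. We cut the parameter range into intervals on which this small space behaves as if it were spanned by exponentials, so that its members have few zeros. The number of cuts is polynomial in the dimension of the corresponding space for the top $2r$ levels. Doing this for $r=1,2,4,\ldots$ gives a recurrence in which the dimension of the original space occurs only once.

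Section 2 fixes notation and states the general theorem. Section 3 derives the recurrence, and Sections 4 and 5 show how to make the cuts. Section 6 gives the results on queries. Earlier work is discussed in Section 7, and remaining questions in Section 8.

\section{Definitions and Notation}

\noindent{\bf Best matches}

Let $\Delta$ be a finite alphabet of atomic queries, and let $\phi\notin\Delta$ be the wild card. A database sequence $d=(d_0,\ldots,d_{n-1})$ comes with values $simval(d_i,b)\in[0,1]$ for $b\in\Delta$. For a word $a$ of length $n$ over $\Delta\cup\{\phi\}$, let $elength(a)$ be the number of positions with $a_i\neq\phi$, and put
\[
cost_a(k)=\sum_{a_i\neq\phi}(1-simval(d_i,a_i))^k,\qquad
dist(d,a,F_k)=\Big(\frac{cost_a(k)}{elength(a)}\Big)^{1/k}.
\]
The distance is $0$ if $elength(a)=0$, and $F_\infty$ is the limiting case. We allow all real $k\geq1$.

The value $distance_1(d,L,F_k)$ is the least distance to a word of length $n$ in $L$. The value $distance_2(d,L,F_k)$ is defined in the same way from the language $maximal(closure(L))$. A word belongs to this language if every way of filling in its wild cards gives a word of $L$, and this is no longer true when any further letter is replaced by $\phi$.

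Let $L$ be a language over $\Delta\cup\{\phi\}$ that has a word of length $n$. We write $spec(d,L)$ for the least number of intervals into which $[1,\infty)$ can be partitioned so that, on each interval, one word of $L$ is a best match throughout. By passing to the limit, the word of the last interval is also a best match under $F_\infty$.

\medskip\noindent{\bf Schemes and cells}

Let $V$ be a finite dimensional real space of functions of $t$. An {\it expression} has the form $f(t)+\mu\lambda$, with $f\in V$ and $\mu\in\R$. The second parameter $\lambda$ will take care of the division by $elength$.

A {\it scheme} over $V$, of height $h$ and width $w\geq2$, is a complete binary tree of height $h$ with at most $w$ {\it gates} at each node, possibly none. A gate at a leaf is an expression. Any other gate is the minimum of a non-empty list of at most $w$ {\it options}, each a real linear combination of gates of the two children. A {\it forest} is a list of schemes of the same height and width. It is {\it $D$-small} if it has at most four trees and $w^{h+3}\leq D$.

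The {\it trace} of a forest at $(t,\lambda)$ records, for every gate, the sign of the difference of each pair of its options. A trace $\tau$ assigns an expression to every option and gate, if we always select the first minimal option. It thus gives a list of conditions, each prescribing the sign of an expression $f(t)+\mu\lambda$. By induction on the height, a point has trace $\tau$ iff it satisfies these conditions.

If $\mu=0$ we call $f$ a {\it guard} of $\tau$. We consider only traces in which all conditions with $\mu\neq0$ are strict inequalities. Each of these reads $\lambda>u(t)$ or $\lambda<u(t)$, where $u=-f/\mu\in V$, and we call $u$ a {\it lower} or an {\it upper wall} accordingly. We add $-\infty$ as a lower wall and $+\infty$ as an upper wall. Ties between walls are broken by a fixed linear order on $V$.

A {\it cell} is a triple $(\tau,u,v)$. It is {\it present} at $t$ if the guards of $\tau$ have their prescribed signs at $t$, $u$ is the highest lower wall at $t$, $v$ is the lowest upper wall, and $u(t)<v(t)$. The intervals $(u(t),v(t))$ of the cells present at $t$ are disjoint, and they cover all but finitely many values of $\lambda$.

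The parameter $t$ ranges over a set $\cT\subseteq\R$, which may be finite. An {\it interval} is the intersection of $\cT$ with a real interval. A {\it run} is a cell together with a maximal interval on which it is present. A forest is {\it steady} on an interval if the same cells are present at all its points. In particular, it is steady on every singleton.

\medskip
THEOREM 2.1: Let $V$ be spanned by at most $D$ functions $e^{at}$ with $a$ real, or let $V$ be the space of polynomials of degree less than $D$. Then every $D$-small forest over $V$ has at most $D^{O(1)}$ runs on $\R$.

\medskip
All constants in the $O$-notation are absolute. We write $A\lesssim B$ for $A\leq\exp(D^{O(1)})B$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. The complex disc with center $z$ and radius $r$ is $B(z,r)$, and $W$ denotes the Wronskian. In counting bounds, logarithms are to base two.

\section{Counting Runs}

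In this section we reduce Theorem 2.1 to a property of spaces of functions. We begin with two simple bounds.

\medskip
LEMMA 3.1: For a forest of $q$ trees of height $h$ and width $w$, the following hold.
\begin{enumerate}
\item At most $qw^{3h}$ cells are present at any $t$.
\item The number of runs is at most $q^3$ times the largest number of runs of a subforest with at most three trees.
\end{enumerate}

{\bf Proof:} Fix $t$. Suppose that, apart from finitely many points, the $\lambda$-line splits into $N$ open intervals of constant trace for each child of a node. The common refinement has at most $2N$ intervals. On each of them the options at the node are linear in $\lambda$, and their comparisons cut it into at most $1+w\binom{w}{2}\leq w^3/2$ parts. Induction gives $w^{3h}$ intervals for one tree, and part 1 follows.

For part 2, let $\sigma=(\tau,u,v)$ be a cell, and choose trees $\nu_1,\nu_2$ that contribute the walls $u,v$. For each tree $\nu$, let $\sigma_\nu$ be obtained from $\sigma$ by restricting $\tau$ to $\{\nu_1,\nu_2,\nu\}$. Then $\sigma$ is present iff all the $\sigma_\nu$ are present. So a run of $\sigma$ is an intersection of runs of the $\sigma_\nu$, and it is an initial segment of one of them. Charge it to that one. Two runs charged to the same run share a point $t$ and have the same $\lambda$-interval there. Hence they are equal. $\Box$

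\medskip
A {\it notion of tameness} on $\cT$ is a relation ``$V$ is $D$-tame on the interval $J$'' that has the following properties, for some absolute constant $\theta$.
\begin{itemize}
\item[(T1)] It passes to subintervals.
\item[(T2)] If the span of a function $f$ is $1$-tame on $J$, then $f$ has constant sign on $J$.
\item[(T3)] Let $V$ be $D$-tame on $J$, let $\cF$ be a $D$-small forest over $V$, and let $U\subseteq V$ be a subspace with $\dim U\leq D'$, where $1\leq D'<D$. Then $J$ can be partitioned into at most $D^\theta$ intervals, on each of which $U$ is $D'$-tame or $\cF$ is steady.
\end{itemize}

LEMMA 3.2: If $V$ is $D$-tame on $\cT$, then every $(D-1)$-small forest over $V$ has at most $D^{O(1)}$ runs on $\cT$.

{\bf Proof:} Let the forest have height $h$ and width $w$, and put $D_r=w^{r+3}$. Let $p_j$ be the largest number of runs of a forest made of at most three of its subtrees of height $j$. Clearly $p_0=1$. Fix such a forest $\cG$ with $j\geq1$. Let $\cG_r$ consist of the subtrees of $\cG$ rooted at depth $r$, so that $\cG_0=\cG$. By Lemma 3.1, $\cG_r$ has at most $(3\cdot2^r)^3p_{j-r}\leq D_r^3p_{j-r}$ runs.

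Let $\sigma=(\tau,u,v)$ be a cell of $\cG_R$, where $R\geq1$. We define a forest $\cG[\sigma]$ of height $R$. Cut $\cG$ at depth $R$, and put the expressions assigned by $\tau$ at the new leaves. Add one more tree, padded with empty nodes, which has the gates $\min(\lambda,u)$ and $\min(\lambda,v)$ for those of $u,v$ that are finite. Let $V_\sigma$ be the span of the functions of $t$ at the leaves. Then $\cG[\sigma]$ is $D_R$-small and $\dim V_\sigma\leq3\cdot2^Rw+2\leq D_R$.

For $r<R$, a cell $\sigma'$ of $\cG_r$ lies {\it inside} $\sigma$ at $t$ if both are present at $t$ and the trace of $\sigma'$ extends $\tau$. Every present cell of $\cG_r$ lies inside exactly one cell of $\cG_R$. If $\sigma'$ lies inside $\sigma$, then each of its two bounding walls is $u$, or $v$, or comes from the top $R$ levels. This gives (a) and (b) below, while (c) follows from part 1 of Lemma 3.1.
\begin{itemize}
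\item[(a)] If $r\geq1$ and $\sigma'$ lies inside $\sigma$ at some $t$, then $V_{\sigma'}\subseteq V_\sigma$.
\item[(b)] While $\sigma$ is present, the cells of $\cG$ inside it correspond to those present cells of $\cG[\sigma]$ whose trace says $u<\lambda<v$.
\item[(c)] At any $t$, at most $3\cdot2^rw^{3(R-r)}\leq D_R^3$ cells of $\cG_r$ lie inside $\sigma$.
\end{itemize}

A {\it box} of depth $r$ is a pair $(\sigma,J)$, where $\sigma$ is a cell of $\cG_r$ that is present throughout the interval $J$. It is {\it settled} if the same cells of $\cG$ lie inside $\sigma$ throughout $J$. By (b), this holds if $\cG[\sigma]$ is steady on $J$. The box is {\it good} if it is settled or $V_\sigma$ is $D_r$-tame on $J$. Let $T_r$ be the least number of good boxes that partition the set of pairs $(\sigma,t)$, where $\sigma$ is a cell of $\cG_r$ present at $t$. The forest $\cG_j$ has only one cell, so (T3) gives $T_j\leq D^\theta$.

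Let $1\leq r<R\leq j$, and take an optimal partition at depth $R$. For each of its boxes $(\sigma,J)$ and each run $(\sigma',I)$ of $\cG_r$ whose trace extends that of $\sigma$, form the box $(\sigma',I\cap J)$ if $I\cap J\neq\emptyset$. These boxes partition the pairs at depth $r$. The interval $I\cap J$ is an initial segment of $I$ or of $J$. Each run yields at most one box of the first kind. By (c), each $(\sigma,J)$ yields at most $D_R^3$ boxes of the second kind.

If $(\sigma,J)$ is settled, so is $(\sigma',I\cap J)$. Otherwise we apply (T3) to $V_\sigma$, $\cG[\sigma]$ and $U=V_{\sigma'}$, as (a) permits, and split the new box into at most $D_R^\theta$ good boxes. Thus
\begin{equation}
T_r\leq D_R^{\theta+3}\,(T_R+p_{j-r}). \label{rec}
\end{equation}

Now consider a good box $(\sigma,J)$ of depth $1$ that is not settled. The options of $\cG[\sigma]$ are fixed expressions, so all its guards and finite walls come from one list of at most $2w^3$ functions. Its present cells are therefore determined by the signs of at most $D_1^2$ members of $V_\sigma$. Apply (T3), with $D'=1$, to the span of each of these, and superimpose the partitions. By (T2) we get at most $D_1^{\theta+2}$ settled boxes. By (c), it follows that $\cG$ has at most $D_1^{\theta+5}T_1$ runs.

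We use (\ref{rec}) for $r=1,2,4,\ldots$, with $R=\min(2r,j)$. Since $D_R\leq w^{5r}$, the product of the numbers $D_R$ met up to step $r$ is at most $w^{10r}$. With $K=w^{14(\theta+5)}$ we obtain
\[
p_j\leq\sum_{r=1}^{j-1}K^rp_{j-r}+K^jD^\theta .
\]
By induction, $p_j\leq(2K)^jD^\theta$. As $w^h\leq D$, this gives $p_h\leq D^{O(1)}$. The whole forest has at most $64p_h$ runs, by Lemma 3.1. $\Box$

\section{Lacunary Spaces}

We shall use Lemma 3.2 twice. The first use, on finite sets, is needed to verify (T3) for the second. Both rely on the following facts of linear algebra. For a decomposition $V=V_1\oplus\cdots\oplus V_q$, we write $f_c$ for the component of $f$ in $V_c$, and $f_{\leq l}$, $f_{>l}$ for the sums of the components with $c\leq l$, $c>l$.

\medskip
LEMMA 4.1:
\begin{enumerate}
\item Let $Q_t$ be quadratic forms on $U$ such that $Q_t(f)>0$ implies $Q_{t'}(f)>0$ for $t'>t$. Then the positive index of $Q_t$ is non-decreasing. If it is the same at $\alpha$ and $\beta$, there are subspaces $U^+,U^-$, with dimensions adding up to $\dim U$, such that $Q_\alpha\geq0$ on $U^+$ and $Q_\beta\leq0$ on $U^-$.
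\item Let $V=V_1\oplus\cdots\oplus V_q$ be orthogonal for every norm $N$ in a non-empty family of Euclidean norms. Let $U\subseteq V$ and $\epsilon<1/(4q)$. Suppose that for $0<l<q$ there are subspaces $U_l^+,U_l^-$ of $U$, with dimensions adding up to $\dim U$, such that for every $N$,
\[
N(f_{\leq l})\leq\epsilon N(f)\ \mbox{ on }U_l^+,\qquad N(f_{>l})\leq\epsilon N(f)\ \mbox{ on }U_l^- .
\]
Then $U=U_1\oplus\cdots\oplus U_q$, where $N(f-f_c)\leq4\epsilon N(f_c)$ for all $f\in U_c$ and every $N$.
\end{enumerate}

{\bf Proof:} A subspace on which $Q_t$ is positive definite remains so for later $t$. For $U^+$ and $U^-$, diagonalize $Q_\alpha$ and $Q_\beta$ respectively. This proves part 1.

For part 2, put $U_0^+=U_q^-=U$, $U_q^+=0$ and $U_c=U_{c-1}^+\cap U_c^-$. Then $\dim U_c\geq\dim U_{c-1}^+-\dim U_c^+$, so the dimensions of the $U_c$ add up to at least $\dim U$. On $U_c$ we have $N(f-f_c)\leq2\epsilon N(f)$, which implies the stated bound. Suppose that vectors taken from the different $U_c$ add up to zero, and that the longest of them has norm $1$ and lies in $U_c$. Their components in $V_c$ give $1-2\epsilon\leq2\epsilon(q-1)$, which is false. Hence the sum is direct. $\Box$

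\medskip
LEMMA 4.2: Let $\cT$ be finite. Suppose that $V$ has a basis $b_1,b_2,\ldots$ of at most $D$ functions, positive on $\cT$, such that each ratio $b_{i+1}/b_i$ grows by a factor of at least $4$ from every point of $\cT$ to the next. Then every $D$-small forest over $V$ has at most $D^{O(1)}$ runs on $\cT$.

{\bf Proof:} Call a space $D$-tame on $J$ if it has such a basis on $J$, with the factor $4-1/D$ in place of $4$. The given space is $(D+1)$-tame on $\cT$, and (T1), (T2) are clear. By Lemma 3.2 it is enough to check (T3).

Let $V_c$ be the span of $b_c$. For $x\in J$ put $N_x(\sum y_cb_c)^2=\sum y_c^2b_c(x)^2$. For each $l$, the ratio $N_x(f_{>l})/N_x(f_{\leq l})$ at least triples from one point to the next. So part 1 of Lemma 4.1 applies to the forms $N_x(f_{>l})^2-N_x(f_{\leq l})^2$ on $U$. Cut $J$ into at most $D^2$ intervals on which all their indices are constant. In each interval, take the end points as $\alpha,\beta$, and turn the first $M$ and the last $M$ points into singletons.

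On what remains of the interval, part 2 applies with $\epsilon=3^{-M}$. Each $U_c$ projects injectively into $V_c$. So $U$ has a basis of functions $g_c$, for distinct indices $c$, with $|g_c(x)/b_c(x)-1|\leq4\epsilon\sqrt D$. For a suitable $M=O(\log D)$ these functions are positive, and their consecutive ratios grow by a factor of at least $4-1/D-1/D^2\geq4-1/D'$. $\Box$

\section{Nearly Exponential Spaces}

In this section $V$ consists of entire functions that are real on $\R$, and $\dim V\leq D$. For real $x$, we call $V$ {\it nearly exponential} on $B(x,r)$ if it has a basis $f_1,f_2,\ldots$ and there are real {\it exponents} $a_1\leq a_2\leq\cdots$ with the following property. For all $i\leq j$, the Wronskian $W_{ij}=W(f_i,\ldots,f_j)$ has no zero in the disc, and there
\begin{equation}
\left|W_{ij}'/W_{ij}-(a_i+\cdots+a_j)\right|\leq1/r. \label{near}
\end{equation}

The two spaces of Theorem 2.1 are nearly exponential on every such disc. For exponentials, the left side of (\ref{near}) is zero. For polynomials, take all exponents zero and use the powers of $z-z_0$, with $z_0$ real and far away. The notion is invariant under real affine changes of variable; a reflection reverses the order of the basis. {\it Until the end of Lemma 5.4, we assume that $V$ is nearly exponential on $B(0,1)$.}

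We use four classical facts. An empty Wronskian equals $1$.

\begin{itemize}
\item[(F1)] (\cite{Po22}, \cite[Ch.~XI]{KS66}.) Suppose that the functions $W_i=W(f_1,\ldots,f_i)$, $i\leq j$, have no zeros, and let $v_i$ be the logarithmic derivative of $W_i/W_{i-1}$. Then $f_1,\ldots,f_j$ span the solutions of $(\partial-v_j)\cdots(\partial-v_1)f=0$. A non-zero solution has fewer than $j$ zeros on a real interval. With $\omega_i=W_iW_{i-2}/W_{i-1}^2$ and any point $\alpha$, another basis is
\[
b_i(t)=\omega_1(t)\int_\alpha^t\omega_2(t_2)\int_\alpha^{t_2}\cdots\int_\alpha^{t_{i-1}}\omega_i(t_i)\,dt_i\cdots dt_2 .
\]
\item[(F2)] By Jacobi's identity, $R_{ij}=W_{ij}W_{i+1,j-1}/(W_{i,j-1}W_{i+1,j})$ is the logarithmic derivative of $W_{i+1,j}/W_{i,j-1}$. Hence $|R_{ij}-(a_j-a_i)|\leq2$. By telescoping, $W_{ij}=f_i\cdots f_j\prod_{i\leq i'<j'\leq j}R_{i'j'}$.
\item[(F3)] By the Vandermonde formula,
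\[
W(e^{\beta_1z}g_1,\ldots,e^{\beta_qz}g_q)=e^{\sum\beta_iz}\Big[\prod_{i<j}(\beta_j-\beta_i+\partial_j-\partial_i)\prod_ig_i(z_i)\Big]_{z_1=\cdots=z_q=z}.
\]
\item[(F4)] (Jensen's formula and Landau's lemma \cite[\S3.9]{Ti86}.) Let $H$ be holomorphic with $|H|<e^M|H(z_0)|$ on the closed disc $B(z_0,R)$, where $M>1$. Then $H$ has $O(M)$ zeros $\zeta$ in $B(z_0,R/2)$, and $|H'/H-\sum_\zeta1/(z-\zeta)|=O(M/R)$ on $B(z_0,R/4)$.
\end{itemize}

\noindent{\bf Changes near a point}

A real number is an {\it event} of a forest if the forest is not steady on any neighborhood of it. The {\it shells} about $\alpha$ are the sets $\{t:2^{-i}<|t-\alpha|\leq2^{1-i}\}$, for $i\geq0$.

\medskip
LEMMA 5.1: Let $\cF$ be a $D$-small forest over $V$, and let $\alpha\in(-1,1)$. The events of $\cF$ in $(-1,1)$ meet at most $D^{O(1)}$ shells about $\alpha$.

{\bf Proof:} By symmetry we consider only points $t=\alpha+s$ with $s>0$. Use the basis $b_j$ of (F1), with the $\omega_i$ rescaled so that $\omega_i(\alpha)=1$. By (\ref{near}), $\omega_i(\alpha+s)$ is within a factor $e^8$ of $\exp((a_i-a_{i-1})s)$, where $a_0=0$. Therefore
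\[
b_j(\alpha+s)\asymp e^{a_js}\int\exp\Big(-\sum_{i<j}(a_j-a_i)x_i\Big)dx\asymp e^{a_js}\prod_{i<j}\frac{s}{1+(a_j-a_i)s}.
\]
The integral is over $x_i>0$, $\sum x_i<s$, and the second estimate holds because this simplex lies between the cubes of sides $s/j$ and $s$. With $g=a_{j+1}-a_j$, we get
\[
\frac{b_{j+1}}{b_j}(\alpha+s)\asymp s\,e^{gs}\prod_{i\leq j}\Big(1+\frac{gs}{1+(a_j-a_i)s}\Big)^{-1}.
\]
Let $s'>s$ and $y=g(s'-s)$. From $s$ to $s'$, the right side grows by a factor of at least $(s'/s)e^y(1+y)^{-D}\geq(s'/s)D^{-D}$.

Among the shells that contain events, take every $M$-th one and pick an event in it. For a suitable $M=D^{O(1)}$, any finite set $\cT$ of these events satisfies the hypothesis of Lemma 4.2. So only $D^{O(1)}$ cells are present at points of $\cT$. Let $\Phi$ consist of the non-zero guards of these cells and all non-zero differences of their finite walls. Then $|\Phi|\leq D^{O(1)}$.

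Suppose that no member of $\Phi$ vanishes at some $t\in\cT$. Then the cells present at $t$ remain present near $t$. Moreover, adjacent cells have the same function as their common wall, so they leave no room for another cell. This is impossible, since $t$ is an event. Thus every point of $\cT$ is a zero of a member of $\Phi$, and $|\cT|\leq D|\Phi|$ by (F1). $\Box$

\medskip\noindent{\bf Wronskians of subspaces}

Our next aim is to control the Wronskians of an arbitrary subspace of $V$, with constants that do not depend on the exponents. We first treat bounded functions.

\medskip
LEMMA 5.2: Let $g_1,\ldots,g_q$ be holomorphic, with $|g_i|\lesssim1$ on the closed unit disc. Suppose that the matrix of their Taylor coefficients of order less than $D$ has a $q\times q$ minor of modulus $\gtrsim1$. Then $|W(g_1,\ldots,g_q)|\gtrsim1$ at some point of $B(0,1/2)$.

{\bf Proof:} By Cramer's rule there is $A\lesssim1$ such that every linear combination of the $g_i$ is bounded on the disc by $A$ times its largest coefficient of order less than $D$. Let $p_S$ be the minor for the set of orders $S$, let $\Sigma S$ be the sum of the elements of $S$, and put $M(r)=\max_S|p_S|r^{\Sigma S}$. As a function of $\log r$, $\log M$ is convex and piecewise linear, with fewer than $D^2$ breakpoints. Hence, given $K\geq4$, there is $r\in[K^{-2D^2-1},K^{-1}]$ such that a single set $S$ attains the maximum throughout $[r/K,rK]$.

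For $i\in S$, let $\gamma_i$ be the combination whose coefficient of $z^i$ is $1$ and whose other coefficients with orders in $S$ are $0$. For $j<D$ outside $S$, its coefficient of $z^j$ has modulus $|p_{S-i+j}/p_S|\leq r^{i-j}/K$. By the choice of $A$, all its coefficients are at most $Ar^{i-D+1}$ in modulus. It follows that
\[
|r^{-i}\gamma_i(r\zeta)-\zeta^i|\leq(2^D+2^{D+1}A)/K\qquad\mbox{for }|\zeta|\leq2 .
\]
At $\zeta=1$ the Wronskian of the monomials $\zeta^i$, $i\in S$, is a non-zero integer. For a suitable $K\lesssim1$, Cauchy's estimates show that the Wronskian of the functions $r^{-i}\gamma_i(r\zeta)$ has modulus at least $1/2$ there. Hence $|W(g_1,\ldots,g_q)(r)|\geq|p_S|r^{\Sigma S}/2=M(r)/2\gtrsim1$. $\Box$

\medskip
The gaps $a_{l+1}-a_l$ may have very different sizes, so we introduce a norm for every scale $0<\rho\leq1$. Call $l$ a {\it $\rho$-cut} if $a_{l+1}-a_l\geq20/\rho$. The cuts divide the indices into {\it $\rho$-clusters}. For a cluster $c=\{i,\ldots,j\}$, let $V_c$ be the span of $f_i,\ldots,f_j$, and put $a_c=a_i$. The exponents of $c$ lie within $20D/\rho$ of $a_c$. For a cut $l$, the symbols $f_{\leq l}$ and $f_{>l}$ denote the parts of $f$ on the two sides of the cut.

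For $l\in c$, let $v_l$ be the logarithmic derivative of $W_{il}/W_{i,l-1}$, so that $|v_l-a_l|\leq2$. For $f\in V_c$ put
\[
Y_i=f,\qquad Y_{l+1}=\rho(Y_l'-v_lY_l),\qquad N_{z,\rho}(f)^2=\sum_{l\in c}|Y_l(z)|^2 .
\]
Extend $N_{z,\rho}$ to $V$ by making the $V_c$ orthogonal. Then $|f(z)|\leq\sqrt D\,N_{z,\rho}(f)$. By (F1), $Y_{j+1}=0$. So the vector $Y=(Y_l)_{l\in c}$ satisfies
\begin{equation}
Y'=({\rm diag}(a_l)+E(z))Y,\qquad\|E(z)\|\leq3/\rho . \label{ode}
\end{equation}

LEMMA 5.3: The following hold for $z,z'$ in the unit disc.
\begin{enumerate}
\item Let $l$ be a $\rho$-cut and ${\rm Re}(z'-z)\geq|z'-z|/2$. From $z$ to $z'$, the ratio $N_{z,\rho}(f_{>l})/N_{z,\rho}(f_{\leq l})$ grows by a factor of at least $\exp(4|z'-z|/\rho)$.
\item Let $f\in V_c$, where $c$ is a $\rho$-cluster. If $|z'-z|\leq14\rho$, then $N_{z',\rho}(f)\asymp|e^{a_c(z'-z)}|N_{z,\rho}(f)$. If $|z|\leq3/4$, then $N_{z,\rho}(f)\asymp\max_{s<|c|}|g^{(s)}(0)|$, where $g(\zeta)=e^{-a_c\rho\zeta}f(z+\rho\zeta)$.
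\item If $|z|\leq3/4$ and $\rho'\leq\rho\leq1/8$, then $N_{z,\rho}$ and $N_{z,\rho'}$ agree up to a factor $(2\rho/\rho')^{D^{O(1)}}$.
\end{enumerate}

{\bf Proof:} Integrate (\ref{ode}) along the segment from $z$ to $z'$. The logarithm of the ratio in part 1 grows by at least $(20\,{\rm Re}(z'-z)-6|z'-z|)/\rho$. This proves part 1, and the first claim of part 2 is obtained in the same way.

For the second claim, $Y_l(z)$ is the value at $0$ of a product of operators $\partial_\zeta-\rho(v_{l'}(z+\rho\zeta)-a_c)$ applied to $g$. The coefficients of these operators are $O(D)$ on $|\zeta|\leq1/5$. By Cauchy's estimates, the matrix that takes the derivatives of $g$ at $0$ to $Y(z)$ has entries $\lesssim1$. It is triangular with unit diagonal, so its inverse also has entries $\lesssim1$.

For part 3, call a number {\it moderate} if it is at most $(2\rho/\rho')^{D^{O(1)}}$. A $\rho'$-cluster $C$ is a union of $\rho$-clusters $c$, and it is enough to treat $f\in V_C$. Write $\hat f(\zeta)=e^{-a_C\rho\zeta}f(z+\rho\zeta)$. By part 2, up to moderate factors, $N_{z,\rho'}(f)$ is the size of the derivatives of $\hat f$ at $0$ of order less than $|C|$. Likewise, since $\rho(a_c-a_C)\leq20D\rho/\rho'$, $N_{z,\rho}(f)$ is the size of the derivatives of the $\hat f_c$ of order less than $|c|$.

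The matrix that takes the second list of derivatives to the first has moderate entries, by part 2 and Cauchy's estimates. Its determinant is $W(\hat f_l:l\in C)/\prod_cW(\hat f_l:l\in c)$, evaluated at $0$. By (F2), this is the product of the numbers $\rho R_{ij}(z)$ over all $i<j$ in different $\rho$-clusters of $C$. Each of them has modulus at least $18$. So the inverse matrix has moderate entries too. $\Box$

\medskip
LEMMA 5.4: For every subspace $U\subseteq V$ there are a set $Z\subset(-1,1)$ of at most $D^2$ points and an integer $P=D^{O(1)}$ with the following property. If $|x|\leq1/2$ and $0<\rho\leq{\rm dist}(x,Z)/P$, then there are a basis $\xi_1,\xi_2,\ldots$ of $U$ and reals $\beta_1\leq\beta_2\leq\cdots$ such that, for every set $S$ of indices, the function
\[
H_S(z)=W(\xi_i:i\in S)\exp\Big(-\sum_{i\in S}\beta_i(z-x)\Big)
\]
satisfies $\sup_{B(x,13\rho)}|H_S|\lesssim\sup_{B(x,\rho)}|H_S|$.

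{\bf Proof:} We first split $U$ along the clusters. We then bound $H_S$ from above and from below by the same product of differences of exponents.

{\it Splitting.} For each $l$ with $a_{l+1}-a_l\geq20$, put $\rho_l=20/(a_{l+1}-a_l)$. Consider the forms $N_{t,\rho_l}(f_{>l})^2-N_{t,\rho_l}(f_{\leq l})^2$ on $U$, for $t\in(-1,1)$. By Lemmas 5.3 and 4.1 their positive index is non-decreasing. Let $Z$ consist of $\pm1/2$ and the points at which one of these indices jumps.

Let $\delta={\rm dist}(x,Z)$ and $P\geq100$. Let $l$ be a $\rho$-cut, so that $\Lambda=\rho/\rho_l\geq1$. Take the subspaces $U_l^\pm$ of Lemma 4.1 for the points $x-\delta/2$ and $x+\delta/2$. For $|z-x|\leq14\rho$ and $f\in U_l^+$, part 1 of Lemma 5.3 gives
\[
N_{z,\rho_l}(f_{\leq l})\leq e^{-\delta/\rho_l}N_{z,\rho_l}(f_{>l})\leq e^{-P\Lambda}N_{z,\rho_l}(f).
\]
The symmetric bound holds on $U_l^-$. Passing to $N_{z,\rho}$ costs a factor $(2\Lambda)^{D^{O(1)}}$, which is at most $e^{P\Lambda/2}$ if $P$ is a large enough power of $D$. So part 2 of Lemma 4.1 applies to the $\rho$-clusters and these norms $N_{z,\rho}$, with $\epsilon=e^{-P/2}$.

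From now on, choose coordinates in which $x=0$ and $\rho=1$, rescaling exponents and scales accordingly. In each $U_c$ choose basis vectors $\xi_i$ whose components $\psi_i$ in $V_c$ are orthonormal for $N_{0,1}$, and put $\beta_i=a_c$. By part 2 of Lemma 5.3,
\begin{equation}
|e^{-\beta_iz}\psi_i(z)|\lesssim1,\qquad|e^{-\beta_iz}(\xi_i-\psi_i)(z)|\lesssim\epsilon\qquad\mbox{for }|z|\leq14. \label{approx}
\end{equation}

{\it Upper bound.} By (\ref{approx}), (F3) and Cauchy's estimates, on $B(0,13)$ we have
\[
|H_S|\lesssim\Gamma,\qquad\mbox{where }\Gamma=\prod_{i,j\in S,\ i<j}(1+\beta_j-\beta_i).
\]

{\it Lower bound.} Let $Q\geq2$ be a number to be chosen. Until it is chosen, the constants in $\lesssim$ do not depend on $Q$ or $P$. There are fewer than $D$ gaps. So for some $\kappa\in\{1,Q^{-1},\ldots,Q^{1-D}\}$, no gap lies in $[20/\kappa,20Q/\kappa)$. For a $\kappa$-cluster $C$, let $S_C$ be the set of $i\in S$ with $\psi_i\in V_C$.

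Apply a real matrix to the $\psi_i$, $i\in S_C$, to obtain functions $\tilde\psi_i$ that are orthonormal for $N_{0,\kappa}$. By part 3 of Lemma 5.3, this matrix has norm at most $A=(2Q)^{D^{O(1)}}$. Let $\tilde\xi_i$ be obtained from the $\xi_i$ by the same matrix. Put
\[
g_i(\zeta)=e^{-a_C\kappa\zeta}\tilde\psi_i(\kappa\zeta),\qquad G_C=W(g_i:i\in S_C).
\]
By part 2 of Lemma 5.3, $|g_i|\lesssim1$ on the unit disc. By the same part, the real matrix of Taylor coefficients of order less than $|C|$ of the $g_i$, $i\in S_C$, has least singular value $\gtrsim1$, and hence a maximal minor $\gtrsim1$. Lemma 5.2 gives $|G_C|\gtrsim1$ somewhere in $B(0,1/2)$.

Also $|G_C|\lesssim1$ on the circle $|\zeta|=3/4$. For points of $B(0,1/2)$, the Poisson kernel of this circle is at least $1/5$. Since $\log|G_C|$ is subharmonic, its mean on the circle is at least $-D^{O(1)}$. Summing over $C$, we find one point $\zeta_0$ of the circle at which $\prod_C|G_C(\zeta_0)|\gtrsim1$.

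Suppose that $A\epsilon\leq1/Q$. For $i\in S_C$ we have $\kappa(\beta_i-a_C)\leq20D$. So by (\ref{approx}), replacing $\tilde\psi_i$ by $\tilde\xi_i$ changes $g_i$ by $\lesssim1/Q$ on the unit disc. Apply (F3) to the functions $\tilde\xi_i(\kappa\zeta)$, $i\in S$, with the exponents $\kappa a_C$. A pair of indices in different clusters $C<C'$ has a difference of exponents $\kappa(a_{C'}-a_C)\geq20Q$. Take these differences out of their factors, and call their product $\Gamma'$. The pairs within one cluster produce the Wronskian of that cluster. Thus, without its exponential factor, the Wronskian at $\zeta_0$ equals
\[
\Gamma'\Big(\prod_CG_C(\zeta_0)+\eta\Big),\qquad\mbox{where }|\eta|\lesssim1/Q .
\]

Now choose $Q=\exp(D^{O(1)})$ so that $|\eta|\leq\frac12\prod_C|G_C(\zeta_0)|$. Then choose $P=D^{O(1)}$ so that $A\epsilon\leq1/Q$. With these choices $A\lesssim1$ and $1/\kappa\lesssim1$. Each $\beta_i$ is within $20D/\kappa$ of its $a_C$, so $\Gamma'\gtrsim\Gamma$. Undoing the changes of basis, variable and exponential factor, we obtain $|H_S(\kappa\zeta_0)|\gtrsim\Gamma$. Since $|\kappa\zeta_0|<1$, the lemma follows. $\Box$

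\medskip\noindent{\bf Proof of the general theorem}

Call a space $D$-tame on a real interval $J$ if it has dimension at most $D$ and is nearly exponential on some disc $B(x,r)$ with $J\subseteq[x-r/2,x+r/2]$.

\medskip
LEMMA 5.5: This is a notion of tameness.

{\bf Proof:} Properties (T1) and (T2) are immediate. For (T3), normalize the disc to be $B(0,1)$. We use the following subdivision. Given a non-empty finite set $Z\subset(-1,1)$ and a positive integer $P$, any subinterval of $[-1/2,1/2]$ can be partitioned into $|Z|PD^{O(1)}$ intervals $J'$, such that either $\cF$ is steady on $J'$ or
\begin{equation}
0<|J'|\leq{\rm dist}(J',Z)/P. \label{short}
\end{equation}
To see this, make the points of $Z$ singletons and cut at the midpoints between them. Each remaining part lies on one side of its nearest point $\alpha\in Z$. On that side, divide each shell about $\alpha$ that contains an event of this part into $P$ equal pieces. By Lemma 5.1 there are $D^{O(1)}$ such shells. What is left consists of $D^{O(1)}$ intervals without events, and $\cF$ is steady on these.

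Subdivide $J$ using the $Z$ and $P$ of Lemma 5.4. For a piece $J'$ that satisfies (\ref{short}), apply that lemma with $x\in J'$ and $\rho=|J'|$. For each set $S$ of consecutive indices, apply (F4) to $H_S$ with $R=12\rho$, centered at a point where $|H_S|$ attains its maximum on the closed disc $B(x,\rho)$. We obtain $D^{O(1)}$ zeros $\zeta$ within distance $7\rho$ of $x$, including all zeros in $B(x,2\rho)$, such that
\[
\Big|\frac{H_S'}{H_S}(z)\Big|\leq\sum_\zeta\frac1{|z-\zeta|}+\frac{D^{O(1)}}{\rho}\qquad\mbox{on }B(x,2\rho).
\]

Let $Z'$ consist of $x$ and the real parts of all these zeros, and subdivide $J'$ using $Z'$ and an integer $P'$. Consider a piece of the kind (\ref{short}), with midpoint $y$ and length $r$. Then $\rho\geq P'r$, the disc $B(y,r)$ lies in $B(x,2\rho)$, and its distance from every $\zeta$ is at least $(P'-1)r$. For a suitable $P'=D^{O(1)}$, every $H_S$ is therefore free of zeros on $B(y,r)$ and satisfies $|H_S'/H_S|\leq1/r$ there. This is (\ref{near}) for the basis $\xi_i$ and the exponents $\beta_i$. So $U$ is $D'$-tame on the piece. The total number of pieces is $D^{O(1)}$. $\Box$

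\medskip
{\bf Proof of Theorem 2.1:} The space $V$ is $(D+1)$-tame on every bounded interval. By Lemmas 5.5 and 3.2, the forest has at most $D^{O(1)}$ runs on such an interval, whatever its length. Any finitely many runs on $\R$ give distinct runs on a large enough bounded interval. $\Box$

\section{Automata, Temporal Logic and Regular Expressions}

\noindent{\bf Upper bounds}

\medskip
THEOREM 6.1: Let $L$ be accepted by a non-deterministic automaton over $\Delta\cup\{\phi\}$ with $m\geq2$ states. Let $d$ have length $n\geq2$, and suppose that $L$ has a word of this length. Then $spec(d,L)\leq n^{O(\log m)}$.

{\bf Proof:} If $\phi^n\in L$, this word is always a best match. So assume that $elength(a)\geq1$ for all $a\in L$ of length $n$. We build a scheme that computes, for $t\geq1$,
\[
M(t,\lambda)=\min_a\,(cost_a(t)-\lambda\cdot elength(a)).
\]

Gates are labeled by pairs of states. If there is a transition from $p$ to $q$ on a letter of $\Delta$, then leaf $i$ has a $(p,q)$-gate $x^t-\lambda$. Here $x$ is the least value of $1-simval(d_i,b)$ over such letters $b$, and $0^t$ is the zero function. If there is a transition from $p$ to $q$ on $\phi$, the leaf has a $(p,q)$-gate $0$. We pad the number of leaves to a power of two, using leaves that have a $(p,p)$-gate $0$ for every $p$.

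At an inner node, the options of the $(p,q)$-gate are the sums of a $(p,p')$-gate of the left child and a $(p',q)$-gate of the right child. The gate is omitted if it has no options. One further level takes the minimum over initial $p$ and final $q$.

The scheme has width $2m^2$ and height $\lceil\log n\rceil+1$, and it uses at most $nm^2$ exponentials. By Theorem 2.1, at most $N=n^{O(\log m)}$ cells are ever present. The trace of each selects a word of $L$ that attains $M$ on the cell.

Fix $k$, and let $\lambda^*$ be the least value of $cost_a(k)/elength(a)$. Then $M(k,\lambda^*)=0$. The point $\lambda^*$ lies in the closure of the interval of some cell present at $k$. By continuity, the word $a$ of that cell satisfies $cost_a(k)=\lambda^*\cdot elength(a)$, so it is a best match.

Thus $N$ words serve for all $k$. For any two of them, the difference of the functions $cost_a/elength(a)$ is a combination of at most $2n$ exponentials. It vanishes identically or has fewer than $2n$ zeros. Hence $spec(d,L)\leq2nN^2+1$. $\Box$

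\medskip
COROLLARY 6.2: Fix a query given by an automaton, a temporal formula or a regular expression, and fix either semantic distance of \cite{Si05}. For every sequence of length $n$ at finite distance from the query, best matches for all $F_k$, $1\leq k\leq\infty$, can be chosen so that the number of changes is polynomial in $n$. The polynomial depends only on the query.

{\bf Proof:} In each case the distance is $distance_1$ or $distance_2$ to a regular language $L$ that depends only on the query. For a temporal formula, the sequence is first lengthened by a constant factor. The language $maximal(closure(L))$ is also regular \cite[proof of Lemma 3.4]{Si05}. Apply Theorem 6.1. $\Box$

\medskip
COROLLARY 6.3: Let $n,m,s\geq2$, and let all weights be polynomials in $t$ of degree less than $s$.
\begin{enumerate}
\item In a directed graph with $n$ layers of at most $m$ vertices, and edges from each layer to the next, the length of a shortest path from the first layer to the last has at most $s^{O(1)}n^{O(\log m)}$ polynomial pieces.
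\item A formula built from $\min$ and $+$, with weights at its $n$ leaves, has at most $(ns)^{O(1)}$ polynomial pieces.
\end{enumerate}

{\bf Proof:} If $\lambda$ does not occur in a scheme, its runs are the maximal intervals of constant trace, and every gate is a polynomial on each of them. For part 1, use the scheme of Theorem 6.1 with the edge weights at the leaves. For part 2, Brent's depth reduction for formulas without division \cite{Br74}, which is valid in any commutative semiring, gives an equivalent formula of depth $O(\log n)$. After padding, this is a scheme of width $2$. Apply Theorem 2.1. $\Box$

\medskip\noindent{\bf A lower bound}

The graph in the next proof is a variant of the construction of Carstensen \cite{Ca83} and of Mulmuley and Shah \cite{MS01}. We include it because we need to keep track of its width.

\medskip
LEMMA 6.4: Let $n\geq4$, $j=\lfloor\log n\rfloor-1$ and $B\geq2$. There are a deterministic automaton with $4jB+1$ states and $(4jB+1)^2$ letters, and a sequence of length $n$, such that each of $B^j$ words is the unique best match for some integer $k$. This holds for both semantic distances.

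{\bf Proof:} Put $M=2jB$. For $i=0,\ldots,j$ we construct a graph $G_i$ with $2^i-1$ layers of edges, where each layer of vertices is $\{-M,\ldots,M\}$. The {\it step} of an edge from $p$ to $q$ is $q-p$. Edge prices are affine in $t$, and in each layer the coefficient of $t$ is proportional to the step.

The graph comes with $B^i$ disjoint intervals $[\alpha_s,\alpha_s+\delta]\subseteq[1,2]$, where $\delta>0$. They are indexed by distinct step sequences $s$ with $|\sum_ls_l|<B$, and $\alpha_s=\gamma+\sum_lc_ls_l$ for some constants $\gamma,c_l$. For $t$ in the interval of $s$, and any start $p$ with $|p|\leq M-2iB$, the unique cheapest path from $p$ to the last layer has steps $s$, and its price does not depend on $p$. The graph $G_0$ has no edges, and its interval is $[1,2]$.

The graph $G_{i+1}$ has three parts: a copy of $G_i$ with prices multiplied by $K$, a link layer, and the mirror image of $G_i$ under $p\mapsto-p$. The link has steps $r=0,\ldots,B-1$, of price $\epsilon(r(\gamma-t)+\delta r(r+1)/(2B))$. In the first part, subtract $\epsilon c_lqs_l$ from the price of an edge of layer $l$ that leaves $q$ with step $s_l$. In the last part, add $\epsilon c_lqs_l$ to the price of an edge of layer $l$ that leaves $q$ with step $-s_l$.

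Let $|p|\leq M-2(i+1)B$, and let $t$ lie in the interval of $s$. For small $\epsilon>0$ and large $K$, a cheapest path from $p$ has steps $(s,r,-s)$ for some $r$. In its price the terms containing $p$ cancel, and the terms containing $r$ add up to
\[
\epsilon\Big(r(\alpha_s-t)+\frac{\delta r(r+1)}{2B}\Big).
\]
So the step $r$ is the unique optimum for $\alpha_s+\delta r/B<t<\alpha_s+\delta(r+1)/B$. Take the middle thirds of these ranges as the new intervals. Their left ends are an affine function of the steps, and the steps add up to $r$. This completes the induction.

The automaton has the states $-M,\ldots,M$, all final, with initial state $0$. It has a letter $(p,q)$ for every pair of states, which leads only from $p$ to $q$. No word with a wild card has all its completions accepted, so the two distances coincide.

Summing by parts, the coefficient of $t$ in the price of a path of $G_j$ from $0$ is a sum of weights on its vertices. We represent each layer by two positions. At the first, an edge letter is given its constant price $X$. At the second, the letter $(q,q)$ is given the weight $Y$ of $q$. All other letters are given prohibitively large values. We pad to length $n$ by positions of the first kind at which the letters $(q,q)$ have price zero and all others are prohibitive.

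Choose $y\in(1,2)$ so close to $1$ that each of the $B^j$ intervals contains a power $y^k$ with $k\geq1$. Let $1-simval$ be $(1+\eta X)/2$ at positions of the first kind, and $y(1+\eta Y)/2$ at positions of the second kind. For each of the finitely many chosen $k$,
\[
cost_a(k)=C_k+\eta k2^{-k}\Big(\sum X+y^k\sum Y\Big)+O_{k,a}(\eta^2),
\]
where $C_k$ does not depend on $a$. For small $\eta>0$, the unique best match is the word of the cheapest path at $t=y^k$. $\Box$

\medskip
For large $n$ and $m\geq(\log n)^2$, take $B=\lfloor(m-1)/(4j)\rfloor\geq\sqrt m/5$. Together with Theorem 6.1, this shows that in this range the largest value of $spec(d,L)$ over automata with $m$ states is $n^{\Theta(\log m)}$.

\section{Related Work}

The distances are due to Sistla \cite{Si05}, who shows that they are monotone in $k$ and computes them for a given $k$. Small sets of solutions that are approximately optimal for all $\ell_p$ norms have been studied in facility location \cite{GMS23}. We know of no earlier bound of the present kind for exact optima.

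The closest work is on parametric optimization. For linear weights on $n$ vertices, Gusfield \cite{Gu80} bounded the number of shortest paths by $n^{O(\log n)}$. Matching lower bounds appear in \cite{Ca83,MS01}, and for planar graphs in \cite{GR19}. Gajjar and Radhakrishnan \cite{GR19} also treat weights of degree $s$ in general graphs. Their bound is $n^{\log n+(\alpha(n)+O(1))^s}$, where $\alpha$ is the inverse Ackermann function. Fern\'andez-Baca and Slutzki \cite{FS94} prove polynomial bounds for problems on graphs of bounded tree-width whose weights are polynomials of fixed degree. Pachter and Sturmfels \cite{PS04} obtain polynomial bounds for sequence models with a fixed number of linear parameters. These results do not give a polynomial bound for our question, where the dimension of the space of weights grows with $n$. What is new in Theorem 2.1 is that this dimension does not enter the exponent.

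Counting zeros by means of Wronskians goes back to P\'olya \cite{Po22}. Cutting the line at the zeros of Wronskians was used by Voorhoeve and van der Poorten \cite{VP75}, and by Koiran, Portier and Tavenas \cite{KPT15} for arithmetic circuits. We apply this idea along a chain of subspaces, which requires a class of spaces that reproduces itself. The Grassmann convexity conjecture is a sharp statement in this direction, and it suggested the form of (T3). It says that the Wronskian of $q$ independent solutions of a disconjugate equation of order $D$ has at most $q(D-q)$ real zeros. The bound of Saldanha, Shapiro and Shapiro \cite{SSS21} is exponential in $q$, which is too large for our recurrence. We neither use nor prove the conjecture.

Several auxiliary devices are standard. The parameter $\lambda$ is the usual linearization of a ratio \cite{Di67}. Monotone quadratic forms, as in Lemma 4.1, come from the theory of exponential dichotomies \cite{Co78}. Charging a cell to the few objects that define it is common in computational geometry.

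\section{Conclusions and Discussion}

For a fixed query, the exact distances of a sequence under all the norms $F_k$ are described by a list of words of polynomial length. For the first semantic distance and $m$ states, the degree of the polynomial is $O(\log m)$.

Three matters are not settled here. First, the absolute constants in our exponents are large, and our lower bound does not determine the true exponent for a fixed automaton. Second, for the second semantic distance, the $m$ of Theorem 6.1 counts the states of an automaton for $maximal(closure(L))$, which may be far larger than the query. Third, our bounds are combinatorial. Finding the list exactly involves comparing sums of $k$-th powers for very large $k$, and we make no claim about the bit complexity of doing so.

\begin{thebibliography}{GMS23}
\bibitem[Br74]{Br74} R. P. Brent, The parallel evaluation of general arithmetic expressions, {\it J. ACM} 21, 1974.
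\bibitem[Ca83]{Ca83} P. J. Carstensen, {\it The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}, Ph.D. thesis, University of Michigan, 1983.
\bibitem[Co78]{Co78} W. A. Coppel, {\it Dichotomies in Stability Theory}, Lecture Notes in Mathematics 629, Springer, 1978.
\bibitem[Di67]{Di67} W. Dinkelbach, On nonlinear fractional programming, {\it Management Science} 13, 1967.
\bibitem[FS94]{FS94} D. Fern\'andez-Baca and G. Slutzki, Parametric problems on graphs of bounded tree-width, {\it J. Algorithms} 16, 1994.
\bibitem[GMS23]{GMS23} S. Gupta, J. Moondra and M. Singh, Which $L_p$ norm is the fairest? Approximations for fair facility location across all ``$p$'', {\it Proc. ACM EC}, 2023.
\bibitem[GR19]{GR19} K. Gajjar and J. Radhakrishnan, Parametric shortest paths in planar graphs, {\it Proc. FOCS}, 2019; arXiv:1811.05115.
\bibitem[Gu80]{Gu80} D. Gusfield, {\it Sensitivity Analysis for Combinatorial Optimization}, Memo UCB/ERL M80/22, University of California, Berkeley, 1980.
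\bibitem[KPT15]{KPT15} P. Koiran, N. Portier and S. Tavenas, A Wronskian approach to the real $\tau$-conjecture, {\it J. Symbolic Computation} 68, 2015.
\bibitem[KS66]{KS66} S. Karlin and W. J. Studden, {\it Tchebycheff Systems}, Interscience, 1966.
\bibitem[MS01]{MS01} K. Mulmuley and P. Shah, A lower bound for the shortest path problem, {\it J. Computer and System Sciences} 63, 2001.
\bibitem[Po22]{Po22} G. P\'olya, On the mean-value theorem corresponding to a given linear homogeneous differential equation, {\it Trans. Amer. Math. Soc.} 24, 1922.
\bibitem[PS04]{PS04} L. Pachter and B. Sturmfels, Parametric inference for biological sequence analysis, {\it Proc. Natl. Acad. Sci. USA} 101, 2004.
\bibitem[Si05]{Si05} A. P. Sistla, Formal languages and algorithms for similarity based retrieval from sequence databases, arXiv preprint, January 2005.
\bibitem[SSS21]{SSS21} N. C. Saldanha, B. Shapiro and M. Shapiro, Finiteness of rank for Grassmann convexity, arXiv:2110.07389, 2021.
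\bibitem[Ti86]{Ti86} E. C. Titchmarsh, {\it The Theory of the Riemann Zeta-Function}, second edition, Oxford University Press, 1986.
\bibitem[VP75]{VP75} M. Voorhoeve and A. J. van der Poorten, Wronskian determinants and the zeros of certain functions, {\it Indag. Math.} 37, 1975.
\end{thebibliography}

\end{document}
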